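# The optimal depth of bounded-gain neural networks for $\ell_1-\ell_2$ minimization: Application to scaled gradient projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network for $\ell_1-\ell_2$ minimization can be designed for its matrix and can use many extra neurons. We determine how much this helps in the worst case. Let $\kappa\ge4$ bound the condition number of the Gram matrix, and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We consider ReLU networks of unlimited width whose gain, which controls the weight norms and the product of the layer Lipschitz constants, is at most $G$. We construct a matrix of dimension polynomial in $G\kappa/\varepsilon$ for which every such network with relative error $\varepsilon\le1/4$ has depth $L$ satisfying $\rho^L=O(\varepsilon\ln(\kappa/\varepsilon))$. The rate $\rho$ is attained by Peaceman–Rachford splitting. Consequently, for suitable matrices, no exact strongly convex quadratic reformulation with bounded input and output maps reduces the condition number by a fixed percentage, whatever its number of neurons. No complexity hypothesis is used.

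**Keywords:** Neural network; Scaled gradient projection; $\ell_1-\ell_2$ minimization; Depth lower bound

## 1. Introduction

Sparse regression and compressed sensing [1,2] lead to the $\ell_1-\ell_2$ minimization problem

$$\hat x(b)=\arg\min_{x\in\mathbb R^n}\ \tfrac12\|b-Ax\|^2+\tau\|x\|_1. \tag{1}$$

Algorithms for (1) include gradient projection [3], accelerated shrinkage [4] and operator splitting [5,6]. If $A^TA$ has condition number $\kappa$, the best of them need about $\sqrt\kappa\ln(1/\varepsilon)$ iterations.

In real-time applications, $A$ is often fixed while $b$ changes, so the matrix can be built into a neural network. Examples are the locally competitive algorithm [7,8] and learned unrolled iterations [9,10]. Liu and Hu [11] rewrote (1) as a quadratic program on the orthant, with objective $F$, and proposed

$$\dot z=-z+(z-D\nabla F(z))_+. \tag{2}$$

They proved convergence for every positive diagonal $D$ and chose $D$ to imitate the Newton direction. For $\tau=0$, full Newton scaling removes the condition number, and one linear layer solves the problem. It is natural to ask whether a better scaling, or a much larger network, can do this for $\tau>0$.

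The known lower bounds do not decide this question. Oracle bounds [12,13] hide the objective from the algorithm, whereas the designer of a network knows $A$. The limitations proved in [10,14] concern particular unrolled architectures. The depth separations in [15,16] restrict the width, and the infinite-width separation in [17] compares depths two and three. Networks with unit norm constraints are universal when the depth is unrestricted [18], and the effect of depth under such constraints is studied in [19]. Fixed-time models such as [20] lie outside the class of Lipschitz systems.

In this paper we answer the question for networks of bounded gain. Width, weights and biases are otherwise arbitrary, and unlimited computation may be spent on choosing them. When $\ln(1/\varepsilon)/\ln\kappa\to\infty$ and the gain bound is at least a constant times $\kappa\ln(\kappa/\varepsilon)$, the optimal worst-case depth is

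$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1/\rho)},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The hard matrices have polynomial dimension, so the lower bound allows the gain to be a small power of $n$. They are specially constructed. We make no claim about random sensing matrices with very sparse signals.

The proof embeds a Feistel iteration [21] in (1) and shows that one layer can follow only one more step of it. The sign encoding of tables and the layer-by-layer comparison are modeled on quantum query arguments [22]. The use of the Littlewood–Offord inequality has a precedent in threshold circuit lower bounds [23].

Section 2 defines the model and proves the depth bounds. Section 3 applies them to recurrent networks, including (2). Section 4 concludes.

## 2. The neural network model and depth analysis

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The letter $C$ denotes absolute constants. For $\kappa\ge4$, let $\mathcal A_\kappa$ consist of all matrices with

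$$\kappa^{-1/2}I\preceq A^TA\preceq\kappa^{1/2}I.$$

We shall use $\rho\ge1/3$, $(1-\rho)^{-1}\le\sqrt\kappa$, and

$$2/\sqrt\kappa\le\ln(1/\rho)=2\operatorname{artanh}(\kappa^{-1/2})\le2.2/\sqrt\kappa.$$

A *layer* is a map between Euclidean spaces of the form

$$\Phi(h)=Ph+p+Q(Wh+r)_+. \tag{3}$$

A *network of depth $L\ge1$* is a composition $N=\Phi_L\circ\cdots\circ\Phi_1$, with arbitrary finite widths. It has *gain at most $G$* if

$$\prod_{l=1}^L\max\{1,\operatorname{Lip}\Phi_l\}\le G,\qquad \max_l\|Q_l\|\,\|W_l\|\le G. \tag{4}$$

The term $Ph$ permits skip connections. Composing at either end with an affine map of norm at most $\Lambda\ge1$ preserves the depth and multiplies the gain by at most $\Lambda$. Some restriction like (4) is necessary, since one unrestricted layer approximates any continuous map on a compact set.

We first record the upper bound, which is the known splitting rate [5,6].

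**Theorem 1.** *For every $A\in\mathcal A_\kappa$, $\tau>0$ and $L\ge1$, there is a network of depth $L$ and gain at most $CL\kappa^{1/4}$ such that $\|N(b)-\hat x(b)\|\le\sqrt\kappa\,\rho^{L-1}\|\hat x(b)\|$ for all $b$.*

**Proof.** For later use, consider the more general problem

$$z(b)=\arg\min_z\ \tfrac12z^TBz-(Eb+e)^Tz+\sum_i\psi_i(z_i). \tag{5}$$

Here each $\psi_i$ is $\tau_i|\cdot|$, with $\tau_i\ge0$, restricted to a nonempty closed interval that may be unbounded. The optimality condition gives $z(b)=\operatorname{prox}_\psi(y^*)$, where $y^*=(I-B)z(b)+Eb+e$ is a fixed point of

$$y\mapsto(I+B)^{-1}\big[(I-B)(2\operatorname{prox}_\psi(y)-y)+2(Eb+e)\big]. \tag{6}$$

The map $2\operatorname{prox}_\psi-I$ is nonexpansive. Thus (6) is a $\rho$-contraction when $\kappa^{-1/2}I\preceq B\preceq\kappa^{1/2}I$.

Each coordinate of $\operatorname{prox}_\psi$ is an affine function plus at most four ReLUs with coefficients $\pm1$. Use the state $(y,\Lambda b)$, with $\Lambda=2L\max\{1,\|E\|\}$. Then (6) is a layer with Lipschitz constant at most $1+1/L$ and $\|Q\|\|W\|\le8$.

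For (1), take $B=A^TA$, $E=A^T$, $e=0$ and $y_0=A^Tb$. Then $\|y_0-y^*\|\le\sqrt\kappa\|\hat x(b)\|$. Apply (6) $L-1$ times and then apply $\operatorname{prox}_\psi$. □

Next we define the computation used for the lower bound. Let $m$ be a power of two, $\Sigma=\mathbb F_2^{\log_2m}$ and $d\ge2$. A *table* $a$ assigns a value $a_t(c)\in\Sigma$ to each *cell* $(t,c)$, where $0\le t\le d$ is the *level* and $c\in\Sigma$. For each $j\in\Sigma$, define a path by

$$c_{-1}=0,\qquad c_0=j,\qquad c_{t+1}=c_{t-1}+a_t(c_t). \tag{7}$$

Each step $(c_{t-1},c_t)\mapsto(c_t,c_{t+1})$ is a bijection of $\Sigma^2$. Given an orthonormal basis $\{\phi(c,c')\}$ of $\mathbb R^{m^2}$, put

$$X_t(a)=\sum_{j\in\Sigma}\phi(c_t(j),c_{t-1}(j)).$$

The summands are distinct, so $\|X_t\|^2=m$.

A vector function of $a$ has *bounded differences* if changing one cell changes it by at most $1$. An *encoding* is a function with bounded differences that is a sum of functions of single cells.

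Fix $0<\eta<1$. Let $(Tf)(a)$ be the mean of $f$ after each cell is independently resampled, uniformly, with probability $\eta$. The operator $T$ preserves bounded differences and is a contraction in $L^2$ of the uniform distribution. Call $F$ *$M$-smooth* if $F=Tf$ with $\|f\|\le M$ everywhere.

**Lemma 1.** *Let $f$ have bounded differences.*

*(i) For uniform $a$, $\|f-\mathbb Ef\|_{L^2}^2\le dm$ and $\|f-Tf\|_{L^2}^2\le\eta dm$.*

*(ii) Let $a\mapsto a'$ overwrite $r$ prescribed cells by prescribed values, and let $f'(a)=f(a')$. Then $a\mapsto(Tf)(a')-(Tf)(a)$ is $r$-smooth, and $\|(Tf)(a')-(Tf')(a)\|\le\eta r$.*

*(iii) Let $F$ be $M$-smooth, and fix $a$ and $t$. Let $\omega(c)$ be the mean squared change of $F(a)$ when cell $(t,c)$ receives a uniform value. Then $\sum_c\omega(c)^2\le4M^4/\eta$.*

**Proof.** (i) In the orthogonal decomposition $f=\sum_Sf_S$ over sets of cells [24, Chapter 8], the sum $\sum_S|S|\|f_S\|_{L^2}^2$ is half the sum of the mean squared changes caused by resampling single cells. It is therefore at most $(d+1)m/2\le dm$. Now use $Tf_S=(1-\eta)^{|S|}f_S$ and $(1-(1-\eta)^{|S|})^2\le\eta|S|$.

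(ii) Let $f''(a)$ be the mean of $f$ after overwriting the cells and then applying the noise to those cells only. Then $(Tf)(a')=(Tf'')(a)$, while $\|f''-f\|\le r$ and $\|f''-f'\|\le\eta r$.

(iii) Write $F=Tg$ with $\|g\|\le M$. Let $Y$ be the value of $g$ at the noisy version of $a$. Let $Y_c(\alpha)$ be the conditional mean of $Y-\mathbb EY$ given that cell $(t,c)$ is resampled to $\alpha$. Centered conditional means given the noise at different cells are orthogonal. Hence Bessel's inequality gives

$$\eta\sum_c\mathbb E_\alpha\|Y_c(\alpha)\|^2\le M^2.$$

Writing $\alpha$ in cell $(t,c)$ changes $F(a)$ by $(1-\eta)Y_c(\alpha)+\eta\mathbb E_{\alpha'}Y_c(\alpha')$. By convexity, $\sum_c\omega(c)\le M^2/\eta$. Also $\omega(c)\le4M^2$. □

A *random segment from level $s$* consists of a random initial pair $(c_{s-1},c_s)$ and independent uniform values $\alpha_s,\ldots,\alpha_d$, which are also independent of that pair. Its addresses satisfy $c_{t+1}=c_{t-1}+\alpha_t$. The segment is drawn independently of $a$. For a set $I$ of levels, $a^I$ denotes the table obtained by writing $\alpha_t$ in cell $(t,c_t)$ for each $t\in I$.

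Each written value is uniform and independent of its address and of the earlier values. This gives the following fact.

**(P)** *Suppose the levels of $a$ below $s$ are fixed and the others are uniform. Then $a^{[s,t]}$ has the law of $a$ and is independent of the initial pair. The addresses up to $c_{t+1}$ are obtained by running the recursion (7) in $a^{[s,t]}$ from that pair.*

The next lemma shows that a smooth function hardly notices a segment whose first address is unknown.

**Lemma 2.** *In the setting of (P), let $s\ge1$, let $c_s$ be uniform, and let $F$ be a fixed $M$-smooth function. Then*

$$\|F(a^{[s,d]})-F(a)\|_{L^2}\le M\zeta,\qquad \zeta=d\Big(\frac{4d}{\eta m}\Big)^{1/4}.$$

**Proof.** Fix $s\le t\le d$ and put $p(c)=\mathbb P(c_t=c\mid a^{[s,t-1]})$. By (P), $\mathbb E\sum_cp(c)^2$ is the probability that two independent initial pairs, run in the same uniform table, have the same address at level $t$.

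Their addresses agree at level $s$ with probability $1/m$. If they differ at one level, they agree at the next with conditional probability $1/m$. Thus $\mathbb E\sum_cp(c)^2\le d/m$.

The value $\alpha_t$ is uniform and independent of $(a^{[s,t-1]},c_t)$. Lemma 1(iii) and Cauchy–Schwarz give

$$\mathbb E\|F(a^{[s,t]})-F(a^{[s,t-1]})\|^2=\mathbb E\sum_cp(c)\omega(c)\le M^2\sqrt{\frac{4d}{\eta m}}.$$

Take square roots and sum over the at most $d$ levels. □

For a layer $\Phi$, write $\Psi(h,g)=\Phi(h+g)-\Phi(h)$. The following estimate is independent of the width.

**Lemma 3.** *Suppose $\|Q\|\|W\|\le G$. Fix vectors $g$, $h_1,\ldots,h_k$ and $\delta_1,\ldots,\delta_k$. Let $\xi$ be uniform on $\{0,1\}^k$ and put $V_i=\sum_{j\ne i}\xi_j\delta_j$. Then*

$$\frac1k\sum_{i=1}^k\mathbb E\|\Psi(h_i+V_i+\delta_i,g)-\Psi(h_i+V_i,g)\|^2\le\frac{2G^2\|g\|^2}{\sqrt k}.$$

**Proof.** First take scalars and $\Phi(u)=u_+$. Order the indices so that $|\delta_1|\ge\cdots\ge|\delta_k|$. Terms with $\delta_i=0$ vanish. Otherwise $V_i$ contains $i-1$ independent terms with coefficients at least $|\delta_i|$ in magnitude. By Erdős's inequality [25], it lies in any open interval of length $|\delta_i|$ with probability at most

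$$2^{-(i-1)}\binom{i-1}{\lfloor(i-1)/2\rfloor}\le i^{-1/2}.$$

The function $\Psi(\cdot,g)$ is monotone with total variation $|g|$. Integrating its derivative shows that the $i$th difference has mean absolute value at most $|g|i^{-1/2}$. The difference never exceeds $|g|$ in magnitude, so its mean square is at most $g^2i^{-1/2}$. The average over $i$ is at most $2g^2/\sqrt k$.

For a general layer the affine part cancels. Sum the scalar bound over the neurons to obtain $2\|Q\|^2\|Wg\|^2/\sqrt k$. □

**Theorem 2.** *Let $a$ be uniform, let $\mathcal E$ be an encoding, and let $N$ have depth $L$ and gain at most $G$. If $m\ge(Gd)^C$ and $L+2\le t\le d$, then*

$$\mathbb E\|N(\mathcal E(a))-X_t(a)\|^2\ge m/2.$$

**Proof.** *Step 1: smoothing.* Rescale the intermediate states so that $N=\Lambda\,\Phi_L\circ\cdots\circ\Phi_1$, where $\Lambda\le G$, every layer is nonexpansive, and $\|Q_l\|\|W_l\|\le G$. Define

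$$H_0=T\mathcal E,\qquad H_l=T(\Phi_l\circ H_{l-1}).$$

All $H_l$ and $\Phi_l\circ H_{l-1}$ have bounded differences. Lemma 1(i) gives

$$\|N\circ\mathcal E-\Lambda H_L\|_{L^2}\le Gd\sqrt{\eta dm}. \tag{8}$$

Draw a segment from level $0$, with $c_{-1}=0$ and $c_0$ uniform. The pair $(c_0,c_1)$ is uniform on $\Sigma^2$. By (P) and the bijectivity of (7),

$$(c_{l-1},c_l)\text{ is uniform given }a^{[1,u]},\qquad 1\le l\le u+1. \tag{9}$$

The effect of the first written cell on layer $l$ is

$$g_l(a)=H_l(a^{[0,d]})-H_l(a^{[1,d]}).$$

We compare it with the function defined by $\tilde g_0=g_0$ and

$$\tilde g_l=T\big[a\mapsto\Psi_l\big(H_{l-1}(a^{[1,l]}),\tilde g_{l-1}(a)\big)\big],$$

where $T$ acts with the segment fixed. Since $\mathcal E$ is additive, $g_0(a)=H_0(a^{\{0\}})-H_0(a)$. Since $\|\Psi_l(h,g)\|\le\|g\|$, it follows by Lemma 1(ii) and induction that $\tilde g_l$ is $1$-smooth. As a function, it is determined by $c_0,\alpha_0,\ldots,\alpha_l$.

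*Step 2: separating the head from the tail.* Fix $1\le l\le L$ and write $H=H_{l-1}$. Let $\pi$ be the part of the segment at levels $1,\ldots,l$, and $\sigma$ the part at levels $l+1,\ldots,d$. As superscripts, these denote writing the corresponding cells. We claim that

$$\|H(a^{\pi\sigma})-H(a^\pi)-H(a^\sigma)+H(a)\|_{L^2}\le d\zeta. \tag{10}$$

For $1\le u\le l$, the function $F_u(a)=H(a^{\{u\}})-H(a)$ is $1$-smooth. Condition on $(c_u,\alpha_u)$ and on levels $0,\ldots,l$ of $a^{[1,u-1]}$. This fixes $F_u$. The higher levels remain uniform and independent of the segment.

The address $c_{l+1}=c_{l-1}+\alpha_l$ also remains uniform. For $u<l$, this holds because $\alpha_l$ is independent of $c_{l-1}$ and of the conditioning. For $u=l$, the address $c_{l-1}$ is conditionally uniform by (9).

Lemma 2 now shows that writing $\sigma$ changes $F_u(a^{[1,u-1]})$ by at most $\zeta$ in $L^2$. The sum over $u$ telescopes to (10).

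*Step 3: removing the tail.* Write $\gamma=\tilde g_{l-1}$ and $\Psi=\Psi_l$. We prove that, for every integer $k\ge1$,

$$\big\|\Psi(H(a^{\pi\sigma}),\gamma(a))-\Psi(H(a^\pi),\gamma(a))\big\|_{L^2}\le Ck^2d\zeta+\sqrt2\,Gk^{-1/4}. \tag{11}$$

Keep the prefix $c_0,\alpha_0,\ldots,\alpha_{l-1}$, which determines $\gamma$. Draw $k$ independent continuations $\alpha_l,\ldots,\alpha_d$, with heads $\pi_i$ and tails $\sigma_i$. Draw $\xi\in\{0,1\}^k$ uniformly and independently. Let $a_{(i)}$ be obtained from $a$ by writing, in order, the tails $\sigma_j$ with $j\ne i$ and $\xi_j=1$.

By (P), $a_{(i)}$ is uniform and independent of the prefix and the $i$th continuation. We may therefore replace $(a,\pi,\sigma)$ by $(a_{(i)},\pi_i,\sigma_i)$ in (10) and (11).

Given the prefix and one continuation, the other tails are independent and have uniform first addresses. Suppose an $M$-smooth function is determined by the prefix and that one continuation. By (P) and Lemma 2, writing any fixed selection of the other tails changes its value by at most $kM\zeta$ in $L^2$. This applies to $\gamma$ and to the $d$-smooth functions

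$$a\mapsto H(a^{\sigma_j})-H(a),\qquad a\mapsto H(a^{\pi_i})-H(a).$$

Put $\delta_j=H(a^{\sigma_j})-H(a)$ and $V_i=\sum_{j\ne i}\xi_j\delta_j$. With errors at most $Ck^2d\zeta$ in $L^2$, we obtain

$$\begin{aligned}
\gamma(a_{(i)})&\approx\gamma(a),\\
H(a_{(i)})&\approx H(a)+V_i,\\
H(a_{(i)}^{\pi_i})&\approx H(a^{\pi_i})+V_i,\\
H(a_{(i)}^{\pi_i\sigma_i})&\approx H(a^{\pi_i})+V_i+\delta_i.
\end{aligned}$$

The second line follows by writing the tails one at a time. The third uses the second. The fourth uses the third, (10), and $H(a_{(i)}^{\sigma_i})-H(a_{(i)})\approx\delta_i$.

The map $\Psi$ is $2$-Lipschitz in its first argument and $1$-Lipschitz in its second. Substituting these approximations in (11) therefore costs at most $Ck^2d\zeta$. To bound what remains, condition on $a$, the prefix and all continuations, average over $i$, and apply Lemma 3 with $h_i=H(a^{\pi_i})$ and $g=\gamma(a)$. This proves (11).

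*Step 4: summing the errors.* By Lemma 1(ii), $g_l$ differs pointwise by at most $3\eta d$ from

$$T\big[a\mapsto\Psi_l\big(H_{l-1}(a^{[1,d]}),g_{l-1}(a)\big)\big].$$

Both $T$ and $\Psi_l(h,\cdot)$ are nonexpansive. By (11), each layer adds at most $3\eta d+Ck^2d\zeta+\sqrt2Gk^{-1/4}$ to $\|g_l-\tilde g_l\|_{L^2}$. Hence

$$\|g_L-\tilde g_L\|_{L^2}\le Cd\big(\eta d+k^2d\zeta+Gk^{-1/4}\big). \tag{12}$$

*Step 5: correlation with the target.* Write $\operatorname{Cov}(Y,Y')=\mathbb E\langle Y-\mathbb EY,Y'\rangle$ and $\varphi=\phi(c_t,c_{t-1})$. By (P), the segment is a uniformly chosen path of the uniform table $a^{[0,d]}$. Thus

$$\frac{\operatorname{Cov}(H_L,X_t)}m=\mathbb E\langle g_L-\tilde g_L,\varphi\rangle+\mathbb E\langle\tilde g_L,\varphi\rangle+\mathbb E\langle H_L(a^{[1,d]})-\mathbb EH_L,\varphi\rangle.$$

For the second term, condition on $a,c_0,\alpha_0,\ldots,\alpha_{t-2}$. Since $t\ge L+2$, this fixes $\tilde g_L(a)$ and $c_{t-1}$, while $c_t$ is uniform. The conditional mean of $\varphi$ has norm $m^{-1/2}$.

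For the third term, (9) shows that the mean of $\varphi$ given $a^{[1,d]}$ has norm $1/m$. Lemma 1(i) bounds this term by $\sqrt{d/m}$. Together with (8) and (12), we get

$$\frac{|\operatorname{Cov}(N\circ\mathcal E,X_t)|}m\le CG\Big(d^{3/2}\eta^{1/2}+d^2\eta+dGk^{-1/4}+k^2d^2\zeta+\sqrt{d/m}\Big).$$

Choose $\eta$ to be a small constant times $(Gd)^{-3}$ and $k$ to be a large constant times $(Gd)^8$, rounded up. The right side is at most $1/8$ once $m$ exceeds a sufficiently large absolute power of $Gd$.

Finally, (9) gives $\|\mathbb EX_t\|=1$, so $X_t$ has variance $m-1$. The mean squared error is at least the variance of $N\circ\mathcal E-X_t$, which is at least $m-1-m/4\ge m/2$. □

We now place all the vectors $X_t$ inside the solution of (1). This gives the main result.

**Theorem 3.** *Let $\kappa\ge4$, $G\ge1$ and $0<\varepsilon\le1/4$. There are $n\le(G\kappa/\varepsilon)^C$, an $n\times n$ matrix $A\in\mathcal A_\kappa$, a number $\tau>0$ and a random vector $b$ with finitely many values such that*

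$$0<\|b-\mathbb Eb\|_{L^2}\le4\kappa\|\hat x(b)\|_{L^2} \tag{13}$$

*and the following holds. If a network of any width, depth $L$ and gain at most $G$ satisfies $\|N(b)-\hat x(b)\|_{L^2}\le\varepsilon\|\hat x(b)\|_{L^2}$, then*

$$\rho^L\le C\varepsilon\ln(\kappa/\varepsilon). \tag{14}$$

**Proof.** Let $d$ be the least integer with $\rho^d\le\varepsilon$. Then $2\le d\le1+\sqrt\kappa\ln(1/\varepsilon)$ and $\rho^{-d}\le3/\varepsilon$. Let $K\ge4$ be the least integer with $3\kappa/\sqrt{K!}\le\varepsilon$, so that $K\le C\ln(\kappa/\varepsilon)$. Let $m$ be the least power of two permitted by Theorem 2 for gain $18GK\kappa/\varepsilon$. Set $n=2dm^2$.

*The matrix.* Index $\mathbb R^{m^2}$ by $(c,\nu)\in\Sigma^2$ and choose the basis

$$\phi(c,c')=e_c\otimes m^{-1/2}\big((-1)^{\nu\cdot c'}\big)_{\nu\in\Sigma}.$$

Let $J$ be the symmetric orthogonal matrix with $J\phi(c,c')=\phi(c',c)$. Let $S_t$ be diagonal with entries $(-1)^{\nu\cdot a_t(c)}$. Then $S_t\phi(c,c')=\phi(c,c'+a_t(c))$, so

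$$X_{t+1}=JS_tX_t. \tag{15}$$

Divide $\mathbb R^n$ into $d$ blocks $(x_t^+,x_t^-)$, each consisting of two copies of $\mathbb R^{m^2}$. Let $\mathcal I_th$ and $\mathcal O_th$ be the vectors supported on block $t$ with values $(h,h)/\sqrt2$ and $(h,-h)/\sqrt2$, respectively. Define

$$U=\sum_{t=1}^{d-1}\big(\mathcal I_{t+1}J\mathcal O_t^T+\mathcal O_tJ\mathcal I_{t+1}^T\big),\qquad A=\big[(I+\rho U)^{-1}(I-\rho U)\big]^{1/2}.$$

The matrix $U$ is symmetric with norm $1$, and $(1+\rho)/(1-\rho)=\sqrt\kappa$. Thus $A\in\mathcal A_\kappa$. It does not depend on the table.

*The input.* Let $S$ act as $(S_t,-S_t)$ on block $t$, so that $S\mathcal I_t=\mathcal O_tS_t$. Let $\beta$ have all entries equal to $K\rho^t/\sqrt m$ on block $t$. For a uniform table, put

$$w=\sum_{t=1}^d\rho^t\mathcal I_tX_t,\qquad q=S\beta-\rho U\beta+(I-\rho US)w,$$

$$\tau=K/\sqrt m,\qquad b=A^{-1}\big(\tau\mathbf 1+(I+\rho U)^{-1}q\big). \tag{16}$$

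By (15), the last term of $q$ telescopes:

$$(I-\rho US)w=\rho\,\mathcal I_1X_1=\rho\sum_j\mathcal I_1\phi(a_0(j),j).$$

Thus $q$ is a sum of functions of single cells. Changing one cell changes $q$ by at most $3K$. Since $\|A^{-1}(I+\rho U)^{-1}\|\le\kappa$, the vector $b/(3K\kappa)$ is an encoding.

*The solution.* Define

$$x=\tfrac12(I+S)(\beta+w),\qquad Z^2=\|w\|^2=m\sum_{t=1}^d\rho^{2t}.$$

We show that $x$ is close to $\hat x(b)$. Let $\ell_t(c)$ be the number of paths through cell $(t,c)$. Obtain $w'$ from $w$ by setting to zero the entries that belong to cells with $\ell_t(c)>K$. Then $|w'|\le\beta$ entrywise.

For $y=S\beta+w'$ we therefore have $|y|=\beta+Sw'$. Put

$$x'=y_+=\tfrac12(I+S)(\beta+w'),\qquad v=(-y)_+.$$

Let $q'$ and $b'$ be defined as $q$ and $b$, with $w'$ in place of $w$. Then

$$q'=y-\rho U|y|=(I-\rho U)x'-(I+\rho U)v,$$

and so $A^T(b'-Ax')=\tau\mathbf1-v$. We have $x'\ge0$, $0\le v\le2\tau\mathbf1$ and $v^Tx'=0$. These are optimality conditions for (1), so $x'=\hat x(b')$.

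By strong convexity, the solution is $\sqrt\kappa$-Lipschitz as a function of $A^Tb$. Since $\|q-q'\|\le2\|w-w'\|$, it follows that

$$\|\hat x(b)-x\|\le3\kappa\|w-w'\|.$$

Paths through a common cell move to different cells at the next level. Paths through different cells use independent table values. Hence, given the levels below $t-1$, the number $\ell=\ell_t(c)$ is a sum of independent Bernoulli variables of total mean $1$. Therefore

$$\mathbb E[\ell\,1_{\ell>K}]\le(K+1)\,\mathbb E\binom{\ell}{K+1}\le\frac1{K!}.$$

The part of $w$ belonging to cell $(t,c)$ has squared norm $\rho^{2t}\ell_t(c)$. Thus $\|w-w'\|_{L^2}\le Z/\sqrt{K!}$, and

$$\|\hat x(b)-x\|_{L^2}\le\varepsilon Z. \tag{17}$$

The projection $(I+S)/2$ keeps exactly one coordinate of each $\pm$ pair, so $\|(I+S)\beta/2\|=KZ$. Consequently,

$$KZ/2\le\|\hat x(b)\|_{L^2}\le2KZ.$$

The nonconstant part $S\beta+\rho\mathcal I_1X_1$ of $q$ has norm at most $2KZ$. This proves (13).

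*The depth.* If $\rho^{L+1}\le2\varepsilon$, then (14) already holds. Otherwise $\rho^{d-L-1}<1/2$, and in particular $d\ge L+2$. Since one coordinate of each pair is kept,

$$X_t=\sqrt2\,\rho^{-t}(x_t^++x_t^-)-K\sqrt{2/m}\,\mathbf1.$$

This is an affine function of block $t$, with norm $2\rho^{-t}\le6/\varepsilon$. Apply it to $N(b)$. The result is a network in the encoding $b/(3K\kappa)$, of depth $L$ and gain at most $18GK\kappa/\varepsilon$.

By Theorem 2, the mean squared distance between $N(b)$ and $x$ on block $t$ is at least $\rho^{2t}m/8$ for every $t\ge L+2$. Hence

$$\|N(b)-x\|_{L^2}^2\ge\frac m8\sum_{t=L+2}^d\rho^{2t}\ge\frac{\rho^{2L+2}Z^2}{16}.$$

The assumed accuracy and (17) give $\|N(b)-x\|_{L^2}\le3\varepsilon KZ$. Thus $\rho^L\le36K\varepsilon$, which proves (14). □

**Remark.** Take $\kappa=4L^2$, so that $\rho^L\ge1/3$, and take $\varepsilon$ to be a small constant divided by $\ln(2L)$. Theorem 3 and strong convexity give a problem of dimension at most $(2GL)^C$ on which every network of depth $L$ and gain $G$ has mean objective gap at least

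$$\frac{\|A\|^2\,\mathbb E\|\hat x(b)\|^2}{CL^2\ln^2(2L)}.$$

The $1/L^2$ guarantee of [4] therefore cannot be improved by such networks beyond a logarithmic factor. Appending zero columns gives the same statement for underdetermined matrices.

## 3. Applications to recurrent networks

A diagonal scaling in (2) amounts to replacing the Hessian $B$ by $D^{1/2}BD^{1/2}$. More generally, one may replace (1) by any problem of the form (5), with any number of variables, and read the answer from its minimizer. The next theorem shows that this need not improve the condition number.

**Theorem 4.** *Let $\kappa\ge4$, $G\ge1$, $0<\delta\le1/2$ and $\kappa'=(1-\delta)\kappa$. There is an instance as in Theorem 3, of dimension at most $(G\kappa)^{C_\delta}$, with the following property. For every problem (5), in any dimension, with*

$$\kappa'^{-1/2}I\preceq B\preceq\kappa'^{1/2}I,\qquad \|E\|\le G,$$

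*and every affine readout $Rz+r$ with $\|R\|\le G$,*

$$\|Rz(b)+r-\hat x(b)\|_{L^2}\ge(G\kappa)^{-C_\delta}\|\hat x(b)\|_{L^2}.$$

*Here $C_\delta$ depends only on $\delta$. In particular, no such reformulation is exact.*

**Proof.** By convexity of $\operatorname{artanh}$ on $[0,1)$, the contraction factor of (6) for this $B$ is at most $\rho^{1+\delta/2}$. Start (6) at its fixed point for the input $\mathbb Eb$. The initial error is at most $2G\sqrt\kappa\|b-\mathbb Eb\|$.

On any instance satisfying (13), the construction in Theorem 1 thus gives a network of depth $L$ and gain at most $CG^2L$ whose $L^2$ distance from $Rz(b)+r$ is at most

$$8G^2\kappa^2\rho^{(1+\delta/2)(L-1)}\|\hat x(b)\|_{L^2}.$$

Let $\varepsilon=(G\kappa)^{-s}$ with $s\ge1$, and let $L$ be the least integer making the coefficient at most $\varepsilon/2$. By minimality,

$$\rho^L\ge\frac19\Big(\frac{\varepsilon}{16G^2\kappa^2}\Big)^{2/(2+\delta)}.$$

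For sufficiently large $s$, depending only on $\delta$, this violates (14). Take the instance of Theorem 3 for accuracy $\varepsilon$ and gain $CG^2L$. Its dimension is at most $(G\kappa)^{C_\delta}$. On it the unrolled network has relative error greater than $\varepsilon$, so $Rz(b)+r$ has relative error greater than $\varepsilon/2$. □

Problem (1) is itself of the form (5), with $\|E\|\le\kappa^{1/4}$. Thus, when $G\ge\kappa^{1/4}$, the threshold $\kappa$ in Theorem 4 is sharp.

Finally, we allow continuous-time networks with no symmetry or convexity. They include (2), with a diagonal or full scaling matrix, whenever the norms are bounded independently of the dimension.

**Theorem 5.** *Fix $\kappa\ge4$, $G\ge1$ and $\lambda,\mu>0$. Suppose that for every $A\in\mathcal A_\kappa$ and $\tau>0$ there are an initial state and layers $\Phi,\Theta$ of gain at most $G$, with $\Phi$ being $\lambda$-Lipschitz in $z$, such that the solution of $\dot z=\Phi(z,b)$ satisfies*

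$$\|\Theta(z(t),b)-\hat x(b)\|\le Ge^{-\mu t}\|\hat x(b)\|$$

*for all $b$ and $t\ge0$. Then $\mu\le66\lambda/\sqrt\kappa$.*

**Proof.** Fix a large integer $L$ and put $t_*=L/(30\lambda)$. Consider any finitely supported input distribution satisfying (13). Start the Picard iteration from the trajectory for the input $\mathbb Eb$.

By Gronwall's inequality, the initial error on $[0,t_*]$ is at most $Gt_*e^{\lambda t_*}\|b-\mathbb Eb\|$. After $L$ iterations it is multiplied by at most $(\lambda t_*)^L/L!\le(e/30)^L$. The remaining error is at most $Gt_*10^{-L}\|b-\mathbb Eb\|$.

Replace the integrals by Riemann sums on $M$ grid points. Store $b$ together with the grid values multiplied by $M^{-1/2}$, and let the last iteration return only $b$ and the value at $t_*$. Each iteration is then one layer, with gain bounded independently of $M$ and of the dimensions.

For large $M$, appending $\Theta$ gives a network of depth $L+1$, with gain bounded by a number $G_L$ depending only on $G,\lambda,L$, and with relative $L^2$ error at most

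$$\varepsilon_L=Ge^{-\mu t_*}+5\kappa G^2t_*10^{-L}.$$

Apply this construction to the instance of Theorem 3 for $G_L$ and $\varepsilon_L$. We obtain $\rho^{L+1}\le C\varepsilon_L\ln(\kappa/\varepsilon_L)$. Taking $L$th roots and letting $L\to\infty$ gives

$$\rho\le\max\{e^{-\mu/(30\lambda)},1/10\}.$$

Since $\rho\ge1/3$, we conclude that $\mu\le30\lambda\ln(1/\rho)\le66\lambda/\sqrt\kappa$. □

This order is attained with $G=C\sqrt\kappa$. Let $\mathcal T$ be the map (6) for problem (1), and write the flow $\dot y=-y+\mathcal T(y)$ in the variable $z=y-A^Tb$, starting from $z=0$. With readout $\operatorname{prox}_\psi(y)$, it has $\lambda=2$ and $\mu=1-\rho\ge1/\sqrt\kappa$.

## 4. Conclusions

For ReLU networks of bounded gain, the best worst-case convergence factor per layer for $\ell_1-\ell_2$ minimization is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Knowledge of the matrix and unlimited width do not improve it. Under the stated norm bounds, the condition number also survives quadratic reformulation and limits the speed of recurrent networks. A Newton-like scaling can help on particular matrices, but it cannot remove this dependence in general.

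The exponent in the dimension bound is large and has not been optimized. It remains to determine how fast the gain must grow with the dimension before shallower networks become possible.
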